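# Learning Unions of Real Boxes in a Single Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beimel and Kushilevitz [3] proved that two classes of functions on $\mathbb{R}^n$ are PAC learnable with membership queries: unions of $t$ disjoint boxes, in time polynomial in $n$ and $t$, and unions of $t$ arbitrary boxes, in time polynomial in $n$ and $2^t$. Their proof rests on two exact learning algorithms and on VC theory. We give a short proof from first principles. The algorithm passes over the $n$ coordinates once and performs one Gaussian elimination for each, and its error is controlled by one union bound. The proof also yields smaller samples: $O((nt+\log\frac1\delta)/\epsilon)$ examples suffice for disjoint boxes, and $O((n2^t+\log\frac1\delta)/\epsilon)$ for arbitrary ones.

**Keywords:** PAC learning, Membership queries, Unions of boxes, Rank, Sample compression.

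## 1 Introduction

A union of axis-parallel boxes in $\mathbb{R}^n$ is the analogue of a DNF formula for real-valued attributes. The main theorem of Beimel and Kushilevitz [3, Theorem 4.2] says that a union of $t$ boxes can be learned in polynomial time from random examples and membership queries, under any distribution, if the boxes are disjoint or if $t=O(\log n)$.

Their proof has several layers. They restrict the target to the grid generated by a sample and run the exact learner of [2] on this grid, answering its equivalence queries from the sample. That learner searches for the relevant coordinate values while running the multiplicity automata learner of [1]. They then bound the VC-dimension of the resulting hypotheses and apply the theorem of Blumer et al. [6].

In this note we prove the theorem with a different algorithm, and we use none of these results. Two properties of the target $f$ suffice. First, each axis splits into a few intervals, called cells, inside which a coordinate can move without affecting $f$. Second, the functions obtained from $f$ by fixing its last $n-i$ coordinates, called sections, span a space of low dimension.

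For each $i$, the algorithm finds linear equations that are satisfied by the sections of all the sample points. Chaining these equations expresses $f(x)$ as a product of $n$ matrices, and this product is the hypothesis. It is correct at $x$ whenever rounding the coordinates of $x$ down to sample values keeps them in their cells and the sections of $x$ are spanned by those of the sample. We show directly that most points $x$ meet both conditions. There are therefore no counterexamples to process, no cell boundaries to search for, and no hypothesis class to analyze.

The additional guarantees of [3] are preserved. In particular, real numbers are only compared and copied into queries, so the algorithm is strongly polynomial. In the sample size, the factors $n^3t^3\log\frac1\epsilon$ and $n^3t2^{2t}\log\frac1\epsilon$ of [3] become $nt$ and $n2^t$.

The ingredients have earlier sources. The cells come from [2, 3]. Obtaining transition matrices by expanding the rows of a table of queries in a row basis is the central step in learning multiplicity automata [4, 1], and the low rank of these classes of boxes underlies [1, 2]. Choosing nested row bases one coordinate at a time is the method of tensor-train cross approximation [11]. The closest algorithm we know of is that of Pareja Monturiol et al. [12], who use sample points as pivots in a numerical heuristic of this kind. Approximating a subspace by the span of random examples is classical (see, e.g., [8]). Our probabilistic step is a sample compression argument [10], in the form with $2k$ blocks due to Bousquet et al. [7]. What we add is the covering condition of Section 3, which joins these ideas into a direct proof.

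The argument of [3] is the simplest earlier proof of the theorem that we know. Later learners for weighted automata [9], including those for infinite alphabets [13], still work through equivalence queries. Black et al. [5] study a different problem about boxes, in which a finite pool of points must be labeled and a query reveals which box contains the point.

## 2 Preliminaries

### 2.1 The Learning Model

We work in the PAC model with membership queries [14]. A target $f:\mathbb{R}^n\to\{0,1\}$ and a distribution $\mathcal D$ on $\mathbb{R}^n$ are fixed and unknown. The learner receives independent examples from $\mathcal D$ labeled by $f$, and it may ask for the value of $f$ at any point. Given $0<\epsilon,\delta<1/2$, it must output an efficiently computable hypothesis $h$ such that, with probability at least $1-\delta$,
$$\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]<\epsilon .$$
As in [3], a real number occupies one memory location, and a comparison or an oracle call costs one time unit.

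### 2.2 Unions of Boxes

A *box* is a product $[a_1,b_1]\times\cdots\times[a_n,b_n]$, where $a_i=b_i$ is allowed. Throughout, $f$ is the indicator function of a union of $t\ge1$ boxes. We set
$$r=\begin{cases}t&\text{for the class of disjoint unions,}\\ 2^t&\text{for the class of arbitrary unions,}\end{cases}\qquad\qquad k=n(2t+1+r).$$

All linear algebra is over $\mathrm{GF}(2)$. For $x\in\mathbb{R}^n$ write $x_{>i}=(x_{i+1},\dots,x_n)$, so that $x_{>0}=x$ and $x_{>n}$ is the empty tuple. The *$i$-section* of $x$ is the function $y\mapsto f(y,x_{>i})$ on $\mathbb{R}^i$.

**Lemma 2.1** *For every $i\in\{1,\dots,n\}$:*

*(a) The real line can be partitioned into at most $2t+1$ intervals, the* $i$-cells, *such that $f(x)$ does not change when $x_i$ moves within its cell.*

*(b) The $i$-sections of all points of $\mathbb{R}^n$ span a space of dimension at most $r$.*

**Proof:** (a) The value $f(x)$ depends on $x_i$ only through $2t$ tests of the form $a\le x_i$ or $x_i\le b$. As $x_i$ increases, each test changes its outcome at most once. Take as cells the maximal intervals, possibly single points, on which all the outcomes are constant.

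(b) Write the $j$-th box as $Y_j\times Z_j$, with $Y_j\subseteq\mathbb{R}^i$ and $Z_j\subseteq\mathbb{R}^{n-i}$. The $i$-section of $x$ is the indicator of the union of those $Y_j$ for which $x_{>i}\in Z_j$. Hence there are at most $2^t$ different $i$-sections. If the boxes are disjoint then this union is disjoint, so every $i$-section is a sum of some of the $t$ indicators of $Y_1,\dots,Y_t$. $\square$

## 3 The Points Covered by a Sample

This section describes a set of points on which our hypothesis will be correct, and shows that this set is likely to be large. The definition refers to the unknown $f$ and is used only in the analysis.

**Definition 3.1 [Covering]** *A finite set $S\subseteq\mathbb{R}^n$* covers *a point $x\in\mathbb{R}^n$ if for every $i\in\{1,\dots,n\}$:*

*(a) some $s\in S$ has $s_i\le x_i$, with $s_i$ and $x_i$ in the same $i$-cell; and*

*(b) the $i$-section of $x$ is a linear combination of $i$-sections of points of $S$.*

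Let $u(S)$ be the probability that a point drawn from $\mathcal D$ is not covered by $S$. (Covering depends only on the cells of the coordinates and on comparisons between them, so the events below are measurable.) A point covered by $S$ is also covered by every finite superset of $S$.

**Lemma 3.2** *Let $S$ consist of $m\ge\frac1\epsilon\left(4k+2\ln\frac1\delta\right)$ independent examples from $\mathcal D$. Then $\Pr[u(S)\ge\epsilon]\le\delta$.*

**Proof:** We first note that all of $S$ is covered by at most $k$ of its points. For each $i$, and each $i$-cell that contains the $i$-th coordinate of some example, keep an example whose $i$-th coordinate is the smallest in that cell. For each $i$, also keep examples whose $i$-sections form a basis for the span of the $i$-sections of $S$. The kept examples cover every point of $S$, and by Lemma 2.1 there are at most $n(2t+1+r)=k$ of them.

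Now split the $m$ draws, in advance, into $2k$ blocks of size at least $\lfloor m/(2k)\rfloor$ each. For a set $J$ of $k$ blocks, let $S_J$ be the set of examples in these blocks. Let $E_J$ be the event that $u(S_J)\ge\epsilon$ and yet $S_J$ covers every example in the other $k$ blocks. Those blocks hold at least $m/2-k$ examples, which are independent of each other and of $S_J$. Conditioning on $S_J$ and using $\epsilon<1/2$, we get
$$\Pr[E_J]\le(1-\epsilon)^{m/2-k}\le e^{-\epsilon m/2+k/2}\le\delta\,e^{-3k/2}.$$

Suppose that $u(S)\ge\epsilon$. Choose a set $J$ of $k$ blocks that contains all the kept examples. Then $S_J$ covers every example and $u(S_J)\ge u(S)\ge\epsilon$, so $E_J$ occurs. There are at most $4^k$ sets $J$, and $4<e^{3/2}$. Therefore $\Pr[u(S)\ge\epsilon]\le4^k\,\delta\,e^{-3k/2}\le\delta$. $\square$

## 4 The Learning Algorithm

Algorithm SWEEP is given in Figure 1. At stage $i$ it extends the prefixes retained so far by one coordinate, evaluates $f$ on each extension followed by each sample suffix, and retains a basis of the resulting rows. A basis may be empty, and an empty sum is $0$.

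---

**Algorithm SWEEP**

**Input:** A sample $S$ of $m\ge1$ points of $\mathbb{R}^n$, and a membership oracle for $f$.

**Output:** A hypothesis $h:\mathbb{R}^n\to\{0,1\}$.

1. Let $V_i=\{s_i:s\in S\}$ for $i=1,\dots,n$. Let $P_0$ consist of the empty tuple.

2. For $i=1,\dots,n$:

   (a) Use membership queries to fill a table with a row for each $(p,a)\in P_{i-1}\times V_i$, a column for each $s\in S$, and entries $f(p,a,s_{>i})$.

   (b) By Gaussian elimination, find a set $P_i\subseteq P_{i-1}\times V_i\subseteq\mathbb{R}^i$ whose rows form a basis of the row space, and expand every row in this basis. For each $a\in V_i$, the coefficients form a $P_{i-1}\times P_i$ matrix $M_i(a)$ with
   $$f(p,a,s_{>i})=\sum_{q\in P_i}M_i(a)_{p,q}\,f(q,s_{>i})\qquad\text{for all }p\in P_{i-1},\ s\in S.\tag{1}$$

3. Let $w$ be the column vector $(f(q))_{q\in P_n}$, read from the last table. Output
   $$h(x)=M_1(\hat x_1)\,M_2(\hat x_2)\cdots M_n(\hat x_n)\,w,$$
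   where $\hat x_i$ is the largest element of $V_i$ that is at most $x_i$, or $\min V_i$ if there is none.

*Figure 1: Learning a union of boxes in one pass over the coordinates.*

---

**Lemma 4.1** *The hypothesis of Algorithm* SWEEP *satisfies $h(x)=f(x)$ at every point $x$ covered by $S$. The algorithm asks at most $nrm^2$ membership queries. Both the algorithm and an evaluation of $h$ take time $\mathrm{poly}(n,r,m)$.*

**Proof:** Let $x$ be covered by $S$, and fix $i\in\{1,\dots,n\}$. For given $p$ and $a$, equation (1) says that the linear equation
$$g(p,a)=\sum_{q\in P_i}M_i(a)_{p,q}\,g(q)$$
holds whenever $g$ is the $i$-section of a point of $S$. By Definition 3.1(b), it also holds when $g$ is the $i$-section of $x$. Moreover, the point $s$ of Definition 3.1(a) satisfies $s_i\le\hat x_i\le x_i$, so $\hat x_i$ lies in the $i$-cell of $x_i$. Thus, for every $p\in P_{i-1}$,
$$f(p,x_{>i-1})=f(p,\hat x_i,x_{>i})=\sum_{q\in P_i}M_i(\hat x_i)_{p,q}\,f(q,x_{>i}).$$
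In terms of the column vectors $w_i=(f(q,x_{>i}))_{q\in P_i}$, this reads $w_{i-1}=M_i(\hat x_i)\,w_i$. Since $w_0=f(x)$ and $w_n=w$, we obtain $f(x)=h(x)$.

For the complexity, observe that the columns of the $i$-th table are $i$-sections restricted to $P_{i-1}\times V_i$. By Lemma 2.1(b) the table has rank at most $r$, so $|P_i|\le r$. Each of the $n$ tables therefore has at most $rm$ rows and $m$ columns, which gives the bounds on queries and time. Evaluating $h$ takes $n$ searches in lists of length at most $m$ and $n$ matrix-vector products of dimension at most $r$, and it needs no queries. $\square$

**Theorem 4.2** *Algorithm* SWEEP *learns unions of $t$ disjoint boxes in $\mathbb{R}^n$ in time $\mathrm{poly}(n,t,\frac1\epsilon,\log\frac1\delta)$ from*
$$O\!\left(\frac1\epsilon\log\frac1\delta+\frac{nt}{\epsilon}\right)$$
*random examples. It learns unions of $t$ arbitrary boxes in $\mathbb{R}^n$ in time $\mathrm{poly}(n,2^t,\frac1\epsilon,\log\frac1\delta)$ from*
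$$O\!\left(\frac1\epsilon\log\frac1\delta+\frac{n2^t}{\epsilon}\right)$$
*random examples. In particular, unions of $O(\log n)$ boxes are learned in time $\mathrm{poly}(n,\frac1\epsilon,\log\frac1\delta)$.*

**Proof:** Run the algorithm on $m=\left\lceil\frac1\epsilon\left(4k+2\ln\frac1\delta\right)\right\rceil$ examples. Here $k=O(nt)$ in the first case and $k=O(n2^t)$ in the second. By Lemma 4.1, the running time is as stated and the error of $h$ is at most $u(S)$. By Lemma 3.2, $u(S)<\epsilon$ with probability at least $1-\delta$. $\square$

**Remark 4.3** Lemma 3.2 applies to every larger $m$, so the sample sizes stated in [3] suffice as well. The other properties of the algorithm of [3] also hold for SWEEP.

- All queries lie in $V_1\times\cdots\times V_n$, and no arithmetic is done on coordinates. Hence rational examples lead to rational queries, and any linearly ordered domain can replace $\mathbb{R}$.
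- The hypothesis is consistent with the sample, because $S$ covers its own points.
- The hypothesis has a description whose size does not depend on $m$. If $a,a'\in V_i$ share a cell, then the rows $(p,a)$ and $(p,a')$ are equal for every $p$, and so $M_i(a)=M_i(a')$. Thus $M_i(\hat x_i)$ is a step function of $x_i$ with at most $2t+1$ pieces. In the terminology of [3], $h$ is an interval multiplicity automaton with at most $2nt+1$ letters and at most $nr+1$ states, namely the elements of $P_0,\dots,P_n$.

## References

[1] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. of the ACM*, 47(3):506–530, 2000. Preliminary version in FOCS 1996.

[2] A. Beimel and E. Kushilevitz. Learning boxes in high dimension. *Algorithmica*, 22(1/2):76–90, 1998.

[3] A. Beimel and E. Kushilevitz. Learning unions of high-dimensional boxes over the reals. *Information Processing Letters*, 73:213–220, 2000.

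[4] F. Bergadano and S. Varricchio. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM J. on Computing*, 25(6):1268–1280, 1996.

[5] H. Black, A. Mazumdar, B. Saha, and G. So. Query complexity of learning axis-aligned partitions. arXiv:2610.35495, 2026.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. of the ACM*, 36:929–965, 1989.

[7] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Proc. of 33rd Conf. on Learning Theory*, 2020. arXiv:2005.11818.

[8] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning integer lattices. *SIAM J. on Computing*, 21(2):240–266, 1992.

[9] A. Kaznatcheev and P. Panangaden. Weighted automata are compact and actively learnable. arXiv:2011.10498, 2020.

[10] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

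[11] I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications*, 432(1):70–88, 2010.

[12] J. R. Pareja Monturiol, A. Pozas-Kerstjens, and D. Pérez-García. Tensorization of neural networks for improved privacy and interpretability. arXiv:2501.06300, 2025.

[13] K. Suzuki, D. Hendrian, R. Yoshinaka, and A. Shinohara. Query learning algorithm for symbolic weighted finite automata. In *Proc. of 15th Int. Conf. on Grammatical Inference*, PMLR 153, pages 202–216, 2021.

[14] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
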